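\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\req}{\rho_{\mathrm{eq}}}
\newcommand{\rflat}{\rho_{\mathrm{flat}}}
\newcommand{\lameq}{\lambda_{\mathrm{eq}}}

\title{Exact Limits on Efficiency and Equity in Anonymous\\ Congestion Pricing and Revenue Refunding Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Congestion pricing and revenue refunding (CPRR) can minimize total cost and wealth inequality together among schemes that leave no user worse off, provided that refunds are tailored to each user's income and value-of-time. We determine what remains possible when only the distribution of these attributes is known. We study non-atomic routing with a continuous income distribution and values-of-time proportional to income, and allow every budget-balanced anonymous scheme, including route lotteries and imposed waiting. For a single origin-destination pair, one explicit function of the income distribution governs the effect of every scheme on the Gini coefficient. For example, no scheme on any network raises the Gini coefficient of Weibull incomes, and none lowers that of Pareto incomes. The log-logistic distributions are the only ones for which cost and the Gini coefficient never conflict. For every distribution, we then give a formula for the worst-case ratio between the cost of the best scheme that leaves no user worse off in expectation and the system optimum. If values-of-time differ by at most a factor $H$, the supremum of this ratio is the root $\rho_H\sim\sqrt{H/2}$ of $(1-1/\rho)e^{1/\rho}=1-1/H$. It rises to exactly $H$ if the scheme may not increase the Gini coefficient, and it is at least $H$ for tolls with equal refunds. With several origin-destination pairs and no equity requirement, it is exactly $H(1+\ln H)$.
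\end{abstract}

\section{Introduction}

Tolls can steer selfish drivers to an efficient traffic pattern~\cite{pigou}, but they weigh most on the poor. The \emph{Inequity Theorem} of Gemici et al.~\cite{gemici} makes this precise: when all users share an origin-destination (O-D) pair, tolls increase wealth inequality. Jalota et al.~\cite{jalota} showed that refunds can undo the harm. They constructed a congestion pricing and revenue refunding (CPRR) scheme that is \emph{user-favorable}, meaning that nobody is worse off than without tolls, and that minimizes both total system cost and wealth inequality among all such schemes. Their refunds depend on each user's income and value-of-time, and they left the case of incomplete information open.

This case matters because a value-of-time cannot be observed, and a user who is compensated according to it has a reason to misstate it. A planner without individual information must use an \emph{anonymous} scheme, which offers the same options to everyone making the same trip. Three questions arise. Do anonymous refunds reverse the Inequity Theorem? Are efficiency and equity still compatible? How much efficiency must be given up so that nobody loses? We answer all three exactly in the setting of the Inequity Theorem, for arbitrary networks and with inequality measured by the Gini coefficient.

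\paragraph{Contributions.}
Throughout, the income distribution is continuous and known, and values-of-time are proportional to income. Our first four contributions concern a single O-D pair.

\begin{enumerate}
\item \emph{We characterize when anonymous refunds reverse the Inequity Theorem.} The change in the Gini coefficient under any anonymous scheme is an integral of one function $\Phi$ of the income distribution (Theorem~\ref{thm:gini}). For several standard income models, $\Phi$ has a constant sign. Then the direction of the change depends on neither the network nor the tolls.

\item \emph{We characterize when efficiency still meets equity.} For log-logistic incomes, minimizing cost never conflicts with minimizing the Gini coefficient. For every other distribution, the two conflict on some two-edge network (Theorem~\ref{thm:conflict}).

\item \emph{We find the exact price of anonymity of every distribution.} This is the worst-case ratio between the cost of the best user-favorable anonymous scheme and the system optimum (Theorem~\ref{thm:price}). For uniform incomes on $(0,1)$, menus of route lotteries achieve the ratio $4$ without raising the Gini coefficient, whereas tolls with equal refunds achieve no finite ratio.

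\item \emph{We find the worst distributions.} If values-of-time lie in $[1,H]$, the worst price is an explicit $\rho_H\sim\sqrt{H/2}$. Forbidding an increase in the Gini coefficient raises it to exactly $H$ (Theorem~\ref{thm:range}).

\item \emph{We settle the efficiency question for multiple O-D pairs.} For values-of-time in $[1,H]$, with no equity requirement, the worst price is exactly $H(1+\ln H)$ (Theorem~\ref{thm:multi}).
\end{enumerate}

Under complete information, each of these prices equals $1$. We remark that users evaluate lotteries by expected cost, so user-favorability holds in expectation. The worst cases range over all convex travel-time functions.

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:equity} treats wealth inequality. Section~\ref{sec:price} derives the price of anonymity, and Section~\ref{sec:worst} finds its worst cases. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss the results and open problems.

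\section{Related Work}\label{sec:related}

Returning toll revenue to users has long been proposed as a remedy for the regressivity of tolls~\cite{small,arnott}. Eliasson~\cite{eliasson} obtained user-favorable equal refunds on single O-D networks. Guo and Yang~\cite{guo} gave a sufficient condition for user-favorable anonymous refunds on general networks, and Nie and Liu~\cite{nie} showed in a two-mode model that their existence depends on the distribution of values-of-time. Daganzo~\cite{daganzo} proposed combining pricing with rationing, an idea on which our menus rely. The closest model to ours is that of Papadopoulos et al.~\cite{papa}, whose users report a value-of-time and receive a random route and a payment. They express the best truthful, budget-balanced, user-favorable scheme as a nonconvex program and find in simulations that it outperforms equal refunds. To our knowledge, neither a tight efficiency guarantee for this class nor a characterization of its effect on inequality was known.

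Our tools come from mechanism design. Lemma~\ref{lem:layers} is a form of Myerson's payment identity~\cite{myerson}, and the obstacle to efficiency is of the kind found by Myerson and Satterthwaite~\cite{ms}. Lemma~\ref{lem:favorable} uses the worst-off-type argument of Cramton, Gibbons and Klemperer~\cite{cgk}. Pooling the types around the worst-off one is known from partnership dissolution~\cite{lw}, and related combinations of rationing and prices appear in redistribution~\cite{dka} and in the allocation of an undesirable item~\cite{kz}. For Bayesian cost sharing, Fu et al.~\cite{fu} showed that recovering costs loses a factor $\Theta(\log H)$. Their agents only buy a service, whereas some of our users must be paid to give up time, and on a single O-D pair the loss becomes $\Theta(\sqrt H)$.

In the context of routing, our reduction to two parallel edges is in the spirit of Roughgarden's theorem that the price of anarchy does not depend on the topology~\cite{rough}, although the argument is different. The expression of a change in the Gini coefficient as a rank-weighted sum of burdens goes back to Kakwani~\cite{kakwani}.

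\section{Preliminaries}\label{sec:model}

\subsection{Elements of Traffic Flow}

The network is a finite directed graph in which each edge $e$ has a nonnegative, nondecreasing, convex and differentiable travel-time function $t_e$. Until Section~\ref{sec:multi}, a unit mass of users travels between one O-D pair. A flow $f$ is a probability vector on the paths, and $T_P(f)$ is the resulting travel time of path $P$. In the untolled equilibrium, every user has the same travel time $L$.

As in~\cite{gemici}, users are indexed by their income rank $s\in(0,1)$. Income $v(s)$ is positive, continuous, strictly increasing and integrable. Values-of-time are proportional to income, and we choose the unit of time so that $v(s)$ is also the value-of-time of user $s$. Let
\[
Q(a)=\int_0^a v(s)\,ds,\qquad \mu=Q(1).
\]
We write $v(0)$ and $v(1)\le\infty$ for the limits of $v$. At $a=1$, the product $(1-a)v(a)$ stands for its limit, which is $0$. The planner knows the function $v$ but not the rank of any user.

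\subsection{Anonymous CPRR Schemes}

An anonymous scheme offers a menu. Each option consists of a lottery over paths, a net payment, and possibly an imposed wait. Users care only about the expected time and the payment, and choose the option they like best.

\begin{definition}[Rule]
A \emph{rule} $(y,p)$ gives each user a time $y(s)\ge0$ and a payment $p(s)\in\mathbb R$, with $y$ bounded, such that
\[
c(s):=v(s)y(s)+p(s)\le v(s)y(s')+p(s')\qquad\text{for all }s,s'.
\]
We call $c(s)$ the \emph{travel cost} of user $s$ and $R=\int p$ the \emph{revenue}. The rule is \emph{balanced} if $R=0$.
\end{definition}

\begin{definition}[Anonymous CPRR Scheme]
An \emph{anonymous scheme} consists of a balanced rule $(y,p)$ and path lotteries $\pi(s)$, measurable in $s$, such that the flow $f=\int\pi(s)\,ds$ satisfies $y(s)\ge\sum_P\pi_P(s)T_P(f)$ for all $s$. Any excess is waiting time. The scheme is \emph{user-favorable} if $c(s)\le Lv(s)$ for all $s$.
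\end{definition}

Two examples are the \emph{status quo}, with $y\equiv L$ and $p\equiv0$, and a \emph{flat-refund scheme}, which is an equilibrium under edge tolls whose revenue is divided equally among the users. Nonnegative linear combinations of rules are again rules.

\subsection{System Efficiency and Wealth Inequality Metrics}

\paragraph{Total System Cost:}
The cost of a scheme is $C=\int vy=\int c$. For a flow $f$, let $C(f)$ be the cost of assigning its paths so that richer users get faster ones. This is the cheapest way to realize $f$, and $C^*=\min_fC(f)$ is the system optimum.

\paragraph{Wealth Inequality:}
The Gini coefficient of a nondecreasing income profile $q$ is $W(q)=\int(2s-1)q(s)\,ds\big/\int q$. Let $W_0=W(v)$. As in~\cite{gemici,jalota}, ex-post income is $v-\beta c$ for a small $\beta>0$, and we always take $\beta\sup y<1$. The status quo multiplies all incomes by $1-\beta L$, so its Gini coefficient is $W_0$. A balanced rule, or a scheme, is \emph{equitable} if $W(v-\beta c)\le W_0$. Theorem~\ref{thm:gini} shows that this does not depend on $\beta$.

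\begin{definition}[Price of Anonymity]
Let $\rho(v)$ be the supremum, over all networks with $C^*>0$, of
\[
\inf\{C:\text{user-favorable anonymous schemes}\}\,/\,C^*.
\]
Define $\req(v)$ and $\rflat(v)$ in the same way, admitting only equitable schemes and only flat-refund schemes, respectively.
\end{definition}

A planner who observed ranks could impose the optimum and set $c=vC^*/\mu$. This is balanced, user-favorable and equitable, so any ratio above $1$ is caused by anonymity.

\section{Wealth Inequality under Anonymous CPRR Schemes}\label{sec:equity}

We first describe the travel costs that anonymous schemes can produce, and then determine their effect on the Gini coefficient.

\subsection{Travel Costs}

Suppose that the users below rank $a$ lose one unit of time, the others pay $v(a)$ to avoid doing so, and the revenue is shared equally. The cost to user $s$ is then
\[
k_a(s)=\min\{v(s),v(a)\}-(1-a)v(a).
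\]
Note that $k_0=0$, $k_1=v$, $k_a\le v$ and $\int k_a=Q(a)$. Every rule is built from these elementary ones. For a rule $(y,p)$ and a level $\ell\ge0$, let $a_\ell$ be the mass of users with $y(s)>\ell$.

\begin{lemma}[Layer Decomposition]\label{lem:layers}
In any rule, $y$ is nonincreasing, $c(s')-c(s)=\int_s^{s'}y\,dv$, and
\[
c(s)=R+\int_0^\infty k_{a_\ell}(s)\,d\ell\qquad\text{for all }s.
\]
\end{lemma}

We defer the proof to Appendix~\ref{app:layers}. The decomposition gives an exact test for user-favorability.

\begin{lemma}[User-Favorability]\label{lem:favorable}
For any $L\ge0$, a rule satisfies $c\le Lv$ if and only if
\[
R+\int_L^\infty a_\ell\,v(a_\ell)\,d\ell\ \le\ \int_0^L(1-a_\ell)\,v(a_\ell)\,d\ell .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:layers},
\[
c(s)-Lv(s)=R+\int_0^L\big(k_{a_\ell}(s)-v(s)\big)d\ell+\int_L^\infty k_{a_\ell}(s)\,d\ell .
\]
We have $k_a(s)-v(s)\le-(1-a)v(a)$, with equality if $s\le a$. We also have $k_a(s)\le av(a)$, with equality if $s\ge a$. Hence the condition is sufficient. Since $a_\ell$ is nonincreasing in $\ell$, all these bounds are tight at $s=a_L$, so it is necessary. If $a_L\in\{0,1\}$, let $s\to a_L$ instead and use monotone convergence.
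\end{proof}

\subsection{When Refunds Reverse the Inequity Theorem}

The effect of a scheme on inequality is governed by the function
\begin{equation}\label{eq:phi}
\Phi(a)=a(1-a)v(a)+\int_0^a(2s-1-W_0)\,v(s)\,ds .
\end{equation}
It is continuous on $[0,1]$, with $\Phi(0)=\Phi(1)=0$. Wherever $v$ is differentiable,
\begin{equation}\label{eq:dphi}
\Phi'(a)=a(1-a)v'(a)-W_0v(a).
\end{equation}
Incomes are \emph{log-logistic} if $v(s)$ is a constant multiple of $(s/(1-s))^\gamma$ for some $\gamma\in(0,1)$.

\begin{theorem}[Effect on the Gini Coefficient]\label{thm:gini}
Every balanced rule satisfies
\begin{equation}\label{eq:gini}
W(v-\beta c)-W_0=-\frac{\beta}{\mu-\beta C}\int_0^\infty\Phi(a_\ell)\,d\ell .
\end{equation}
Consequently, over all networks and all anonymous schemes:
\begin{enumerate}
\item[(i)] the Gini coefficient never increases if and only if $\Phi\ge0$;
\item[(ii)] it never decreases if and only if $\Phi\le0$;
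\item[(iii)] it never changes if and only if incomes are log-logistic.
\end{enumerate}
These equivalences also hold if only user-favorable flat-refund schemes are considered.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:layers}, $c\le v\sup y$ and $dc=y\,dv$. Thus $v-\beta c$ is positive and increasing, and
\begin{equation}\label{eq:linear}
W(v-\beta c)-W_0=-\frac{\beta}{\mu-\beta C}\int_0^1(2s-1-W_0)\,c(s)\,ds .
\end{equation}
Using $\int_0^1(2s-1)ds=0$, $\int_a^1(2s-1)ds=a(1-a)$ and $\int k_a=Q(a)$, we obtain $\int(2s-1-W_0)k_a(s)\,ds=\Phi(a)$. Lemma~\ref{lem:layers} now gives~\eqref{eq:gini}, and with it sufficiency in (i) and (ii).

For necessity, fix $0<\delta<1/\beta$ and $0<\varepsilon<b<1$. Let $N(b,\varepsilon)$ be the network of two parallel edges with
\[
t_1(x)=\delta\big((x-1+b)_+/\varepsilon\big)^2,\qquad t_2(x)=\delta .
\]
Here $L=\delta$. For $a\in(b-\varepsilon,1)$, put $\delta_a=\delta-t_1(1-a)\in(0,\delta]$. A toll $\delta_av(a)$ on edge 1 sends exactly the users below rank $a$ to edge 2. Let $S_a$ be the resulting flat-refund scheme. It is user-favorable because $\sup y=L$, and it changes the Gini coefficient by
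\begin{equation}\label{eq:Sa}
-\beta\delta_a\Phi(a)/(\mu-\beta C).
\end{equation}
Every $a\in(0,1)$ arises in this way, which proves (i) and (ii).

If $\Phi\equiv0$, then~\eqref{eq:phi} shows that $v$ is continuously differentiable, and~\eqref{eq:dphi} gives $a(1-a)v'=W_0v$. So $v$ is log-logistic. Conversely, a log-logistic $v$ has $\Phi'=(\gamma-W_0)v$, and $\Phi(0)=\Phi(1)=0$ forces $\Phi\equiv0$.
\end{proof}

The sign of $\Phi$ is easy to find for the usual models of income, listed in Table~\ref{tab:families}.

\begin{table}[ht]
\centering
\caption{Income distributions up to scale, with parameters $\alpha,\kappa>0$ chosen so that the mean is finite. For $\kappa=1$, the first two are log-logistic.}\label{tab:families}
\medskip
\begin{tabular}{lllll}
\toprule
Distribution & $v(s)$ & $\xi(s)=s(1-s)v'(s)/v(s)$ & $\Phi>0$ & $\Phi<0$\\
\midrule
Singh--Maddala & $((1-s)^{-1/\kappa}-1)^{1/\alpha}$ & $s/[\alpha\kappa(1-(1-s)^{1/\kappa})]$ & $\kappa>1$ & $\kappa<1$\\
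Dagum & $(s^{-1/\kappa}-1)^{-1/\alpha}$ & $(1-s)/[\alpha\kappa(1-s^{1/\kappa})]$ & $\kappa<1$ & $\kappa>1$\\
Weibull & $(-\ln(1-s))^{1/\alpha}$ & $s/[-\alpha\ln(1-s)]$ & always & never\\
Power & $s^\alpha$ & $\alpha(1-s)$ & always & never\\
Pareto & $(1-s)^{-1/\alpha}$ & $s/\alpha$ & never & always\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[Standard Income Models]\label{cor:families}
The sign of $\Phi$ on $(0,1)$ is as shown in Table~\ref{tab:families}. Where $\Phi>0$, every anonymous scheme that separates users by travel time (that is, $y$ is not constant) strictly lowers the Gini coefficient. Where $\Phi<0$, every such scheme strictly raises it.
\end{corollary}

\begin{proof}
By~\eqref{eq:dphi}, $\Phi'=(\xi-W_0)v$. Since $\Phi$ vanishes at both ends, it is positive on $(0,1)$ if $\xi$ is strictly decreasing and negative if $\xi$ is strictly increasing. In the first three rows, $1/\xi$ is the slope of a chord, with one fixed endpoint, of a strictly convex or strictly concave function. This gives the required monotonicity, which is evident in the last two rows. If $y$ is not constant, then $0<a_\ell<1$ on an interval of levels, and~\eqref{eq:gini} applies.
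\end{proof}

\begin{remark}
The sign need not be constant. For lognormal incomes, $\xi$ tends to $0$ at both ends, so $\Phi$ is negative near $0$ and positive near $1$. The conclusions are also specific to the Gini coefficient. If $v(1)=\infty$ and $y$ is not constant, then $c(s)/v(s)\to\inf y<C/\mu$ as $s\to1$. The income share of a sufficiently small top group therefore rises.
\end{remark}

\subsection{When Efficiency Still Meets Equity}

Under complete information, one user-favorable scheme minimizes both cost and inequality~\cite[Theorem 1]{jalota}. Under anonymity, the absence of a conflict singles out one family of distributions.

\begin{theorem}[Compatibility of Efficiency and Equity]\label{thm:conflict}
If incomes are log-logistic, then on every network, any scheme that minimizes cost among user-favorable anonymous schemes also minimizes the Gini coefficient among them. Otherwise, there is a two-edge network on which no user-favorable anonymous scheme minimizes both.
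\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{thm:gini}(iii). For the second, consider a scheme on $N(b,\varepsilon)$ that sends mass $a$ to edge 2. If $a\le b-\varepsilon$, its cost is at least $\delta\mu$. Otherwise its cost is at least $\delta Q(a)+t_1(1-a)(\mu-Q(a))$, with equality only if its travel times agree with those of $S_a$ almost everywhere. The latter expression equals $\delta Q(b)<\delta\mu$ at $a=b$ and is larger for $a>b$. Since each $S_a$ is user-favorable, every cost-minimizing user-favorable scheme has the travel times of some $S_a$ with $a\in(b-\varepsilon,b]$. By~\eqref{eq:gini}, it changes the Gini coefficient by~\eqref{eq:Sa}.

Suppose that $\Phi(b)<0$ for some $b$, and choose $\varepsilon$ so that $\Phi<0$ on $[b-\varepsilon,b]$. Then every cost minimizer has a larger Gini coefficient than the status quo.

Otherwise $\Phi\ge0$, and $\Phi(b')>0$ for some $b'$. Choose $b<b'$ so small that $\Phi<(1-\beta\delta)\Phi(b')$ on $[0,b]$. Since $C\le\delta\mu$, every cost minimizer lowers the Gini coefficient by less than $\beta\delta\Phi(b')/\mu$. The scheme $S_{b'}$ lowers it by at least this amount.
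\end{proof}

\section{The Price of Anonymity}\label{sec:price}

We now determine how much efficiency is lost by requiring that nobody be worse off. For $z\in\mathbb R$, define
\[
A(z)=\sup_{0\le a<1}a\,(z-v(a)),\qquad B(z)=\sup_{0\le b<1}(1-b)(v(b)-z).
\]
If time is worth $z$ to the planner, then $A(z)$ is the largest profit from buying it from users at a posted price, and $B(z)$ is the largest profit from selling it to them. Both are nonnegative, and $A(z)<z$ for $z>0$.

\begin{theorem}[Price of Anonymity]\label{thm:price}
For every income distribution,
\begin{equation}\label{eq:price}
\rho(v)=\sup_{0<m<1,\ z>0}\ \frac{\mu}{Q(m)}\cdot\frac{zm-A(z)}{z-A(z)+B(z)} .
\end{equation}
The supremum over networks is approached on two parallel edges. For each $r>\rho(v)$, every network has a user-favorable anonymous scheme, with a finite menu and no waiting, in which $c(s)\le r\,v(s)\,C^*/\mu$ for all $s$. Moreover,
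\begin{equation}\label{eq:chain}
\rho(v)\le\req(v)\le\mu/v(0)\le\rflat(v).
\end{equation}
\end{theorem}

The proof rests on two lemmas. The first reduces all networks to the problem of sharing one chore, namely a unit delay that a fraction $m$ of the users must bear. The second solves that problem.

\subsection{Reduction to a Single Chore}

For $m\in(0,1)$, an \emph{$m$-rule} is a balanced rule with $\int\min\{y,1\}\ge m$. Its \emph{burden} is $\sup_sc(s)/v(s)$. Let $\lambda(m)$ be the infimum of the burden over $m$-rules, and $\lameq(m)$ the infimum over equitable $m$-rules. The plain lottery $y\equiv m$, $p\equiv0$ is equitable, and every $m$-rule has $\int c=\int vy\ge Q(m)$. Therefore
\begin{equation}\label{eq:lambdas}
Q(m)/\mu\le\lambda(m)\le\lameq(m)\le m .
\end{equation}

\begin{lemma}[Independence of the Network]\label{lem:reduction}
We have
\[
\rho(v)=\sup_m\frac{\mu\lambda(m)}{Q(m)},\qquad \req(v)=\sup_m\frac{\mu\lameq(m)}{Q(m)},\qquad \rflat(v)\ge\frac{\mu}{v(0)} .
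\]
All three lower bounds are approached on two parallel edges.
\end{lemma}

\begin{proof}
We treat $\rho$ and $\req$ together. By~\eqref{eq:linear}, equity is a homogeneous linear inequality in $c$, and it is unaffected by adding a multiple of $v$ to $c$.

\emph{Upper bound.} Let $r$ exceed the claimed supremum, so that $r>1$, and let $f$ be an optimal flow. Let $T_1>\dots>T_n$ be the distinct times of its used paths, let $m_j$ be the mass with time at least $T_j$, and put $\Delta_j=T_j-T_{j+1}$. The optimal assignment gives user $s$ the time
\[
y^*(s)=T_n+\sum_{j<n}\Delta_j\one[s<m_j],\qquad\text{so that}\qquad C^*=\mu T_n+\sum_{j<n}\Delta_jQ(m_j).
\]
For each $j<n$, choose an $m_j$-rule $(y_j,p_j)$ with burden at most $rQ(m_j)/\mu$, equitable in the case of $\req$. Set
\[
y=T_n+\sum_{j<n}\Delta_jy_j,\qquad p=\sum_{j<n}\Delta_jp_j .
\]
This is a balanced rule, it is equitable if its parts are, and
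\begin{equation}\label{eq:peruser}
c(s)\le v(s)\big[T_n+r(C^*/\mu-T_n)\big]\le r\,v(s)\,C^*/\mu .
\end{equation}

We next realize $y$ by lotteries over the paths of $f$. Scale $\min\{y_j,1\}$ down to a function $\hat y_j$ with mean exactly $m_j$, and put $\hat y=T_n+\sum_j\Delta_j\hat y_j\le y$. Then $\hat y$ is nonincreasing, and for every $x\in[0,1]$,
\[
\int_0^x\hat y\le T_nx+\sum_{j<n}\Delta_j\min\{x,m_j\}=\int_0^xy^*,
\]
with equality at $x=1$. By the Hardy--Littlewood--P\'olya inequality, $\int\varphi(\hat y)\le\int\varphi(y^*)$ for all convex $\varphi$. Strassen's theorem~\cite{strassen} states that in this situation there are random variables $X$ and $Y$, distributed as $\hat y$ and $y^*$, with $\mathbb E[Y\mid X]=X$. Give user $s$ a path time drawn from the law of $Y$ given $X=\hat y(s)$, and choose among the paths with that time in proportion to $f$. These lotteries produce the flow $f$ and the expected times $\hat y$. The remainder $y-\hat y$ is waiting.

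If $L\ge rC^*/\mu$, this scheme is user-favorable by~\eqref{eq:peruser}. Otherwise we keep the status quo. In both cases $c\le rvC^*/\mu$, and hence $C\le rC^*$.

\emph{Lower bound.} Fix $m$, and let $\lambda$ denote $\lambda(m)$ or $\lameq(m)$, as appropriate. Take $0<L_0<\lambda$ and $0<\varepsilon<1-m$, and set
\[
g_1(x)=L_0\,\frac{(x-1+m+\varepsilon)_+}{\varepsilon},\qquad g_2(x)=L_0+(1-L_0)\,\frac{(x-m)_+}{\varepsilon}.
\]
Rounding the kinks gives admissible travel-time functions with $g_i\le t_i\le g_i+\varepsilon$, which we place on two parallel edges. Since $g_1(1-m)=g_2(m)=L_0$, we have $L_0\le L\le L_0+\varepsilon$. Sending the poorest mass $m+\varepsilon$ to edge 2 shows that $0<C^*\le Q(m+\varepsilon)+\varepsilon\mu$.

Consider a user-favorable scheme with flow $x_2$ on edge 2. Let $\theta$ be the point of $[0,1]$ closest to $(x_2-m)/\varepsilon$. Edge 1 takes time at least $L_0(1-\theta)$, and edge 2 takes time at least $L_0(1-\theta)+\theta$. Thus
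\begin{equation}\label{eq:gadget}
y(s)\ge L_0(1-\theta)+\theta\,\pi_2(s).
\end{equation}
If $\theta>0$, then $\int\pi_2=x_2>m$. So $\big((y-L_0(1-\theta))/\theta,\ p/\theta\big)$ is an $m$-rule, and it is equitable if the scheme is. Since $c\le(L_0+\varepsilon)v$, its burden is at most $L_0+\varepsilon/\theta$. It follows that $\theta\le\varepsilon/(\lambda-L_0)$. By~\eqref{eq:gadget}, $C\ge\mu L_0(1-\theta)$. Letting $\varepsilon\to0$ and then $L_0\to\lambda$ gives the ratio $\mu\lambda/Q(m)$.

\emph{Flat refunds.} Use the same network with $0<L_0<m$. In a flat-refund scheme on two edges, $y=T+\Delta\one[s<a]$ almost everywhere, for some $T,\Delta\ge0$ and $a\in(0,1)$. Lemma~\ref{lem:layers} gives $c(a)=v(a)(T+\Delta a)=v(a)\int y$, so user-favorability requires $\int y\le L_0+\varepsilon$. By~\eqref{eq:gadget}, $\theta\le\varepsilon/(m-L_0)$. As before, we obtain the ratio $\mu m/Q(m)$, which tends to $\mu/v(0)$ as $m\to0$.
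\end{proof}

\subsection{Sharing the Chore Optimally}

\begin{lemma}[Least Burden]\label{lem:chore}
For every $m\in(0,1)$,
\[
\lambda(m)=\sup_{z>0}\frac{zm-A(z)}{z-A(z)+B(z)} .
\]
The infimum defining $\lambda(m)$ is approached by rules with finitely many options, $0\le y\le1$ and $\int y=m$.
\end{lemma}

\begin{proof}
Denote the supremum by $\bar\lambda$. It is at most $m$, and taking $z=v(m)$ shows that it is positive.

Consider an $m$-rule with burden $\lambda<1$. Apply Lemma~\ref{lem:favorable} with $L=\lambda$ and discard the levels above $1$. Since $av(a)\ge za-A(z)$ and $(1-a)v(a)\le z(1-a)+B(z)$, we get
\[
\int_\lambda^1\big(za_\ell-A(z)\big)d\ell\le\int_0^\lambda\big(z(1-a_\ell)+B(z)\big)d\ell .
\]
Now $\int_0^1a_\ell\,d\ell=\int\min\{y,1\}\ge m$. So for $z>0$, this gives $zm-A(z)\le\lambda(z-A(z)+B(z))$. Hence $\lambda(m)\ge\bar\lambda$.

For the converse, the plain lottery suffices if $\bar\lambda=m$. Otherwise take any $\lambda\in(\bar\lambda,m)$. For $0\le a\le b<1$, consider the menu of three (time, payment) pairs
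\[
\big(1,\,-(1-\lambda)v(a)\big),\qquad(\lambda,\,0),\qquad\big(0,\,\lambda v(b)\big).
\]
Users below $a$ choose the first, users above $b$ choose the last, and the rest choose the middle one. The middle option guarantees $c\le\lambda v$. The mean time and the revenue are
\[
M(a,b)=(1-\lambda)a+\lambda b,\qquad R(a,b)=\lambda(1-b)v(b)-(1-\lambda)av(a).
\]
For $x\in[0,1)$, let $\psi(x)$ be the supremum of the revenue over finite convex combinations of these rules that have mean time $x$. The function $\psi$ is finite and concave, so it has a supergradient $-z$ at $m$. Therefore
\[
\psi(m)\ge\sup_{a\le b}\big[R(a,b)+z(M(a,b)-m)\big]=(1-\lambda)A(z)+\lambda B(z)+z(\lambda-m).
\]
The constraint $a\le b$ is harmless here, because $A(z)$ is approached at ranks where $v\le z$ or at $a=0$, and $B(z)$ at ranks where $v\ge z$ or as $b\to1$.

If $z>0$, the right-hand side is positive because $\lambda>\bar\lambda$. If $z\le0$, it is positive because $B(z)>0$ and $\lambda<m$. So some finite combination has mean time $m$, positive revenue and $c\le\lambda v$. Refunding its revenue equally gives an $m$-rule with burden at most $\lambda$.
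\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Formula~\eqref{eq:price} follows from Lemmas~\ref{lem:reduction} and~\ref{lem:chore}. With the rules of Lemma~\ref{lem:chore}, the construction in Lemma~\ref{lem:reduction} has finitely many options and $\hat y=y$. Finally, \eqref{eq:chain} follows from Lemma~\ref{lem:reduction}, \eqref{eq:lambdas} and $Q(m)\ge mv(0)$.
\end{proof}

Combining Theorems~\ref{thm:gini} and~\ref{thm:price} shows how much the equity requirement costs.

\begin{corollary}[Cost of Equity]\label{cor:cost}
If $\Phi\ge0$, then $\req(v)=\rho(v)$. If $\Phi<0$ on $(0,1)$, then $\req(v)=\mu/v(0)$. For log-logistic incomes, and for every distribution in Table~\ref{tab:families} with $\Phi>0$,
\[
\req(v)=\rho(v)<\infty=\rflat(v).
\]
For uniform incomes $v(s)=s$, the finite value is $4$.
\end{corollary}

The proof is in Appendix~\ref{app:cost}.

\paragraph{Significance of Theorem~\ref{thm:price}.}
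A single toll hurts most the user who is indifferent between paying and detouring, and an equal refund may fail to cover that loss. The menus of Lemma~\ref{lem:chore} protect middle-income users with a lottery, and finance the scheme from the gap between the price at which the rich buy time and the price at which the poor sell it. Theorem~\ref{thm:price} shows that no anonymous scheme has a better worst-case guarantee, and Corollary~\ref{cor:cost} shows that the advantage over equal refunds can be unbounded. The guarantee also holds user by user.

\section{Worst-Case Distributions and Multiple O-D Pairs}\label{sec:worst}

We now fix $H>1$ and assume that all values-of-time lie in $[1,H]$.

\subsection{A Single O-D Pair}

For $r\ge1$, let
\[
h(r)=\frac{1}{1-(1-1/r)e^{1/r}}=\Big(\int_0^{1/r}ue^u\,du\Big)^{-1}.
\]
This function increases from $h(1)=1$ to infinity, and $h(r)\sim2r^2$. Put $\rho_H=h^{-1}(H)$, so that $\rho_H\sim\sqrt{H/2}$. For example, $\rho_{10}\approx2.55$ and $\rho_{100}\approx7.40$.

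\begin{theorem}[Worst-Case Distributions]\label{thm:range}
Over all distributions with values in $[1,H]$,
\[
\sup_v\rho(v)=\rho_H,\qquad\sup_v\req(v)=H,\qquad\sup_v\rflat(v)\ge H .
\]
\end{theorem}

\begin{proof}
We prove the first equality here and the other two claims in Appendix~\ref{app:equity}.

\emph{Upper bound.} For $z\le1$, we have $A(z)=0$, and the second fraction in~\eqref{eq:price} equals $m/(1+B(z)/z)$, which is nondecreasing in $z$. For $z\ge H$, we have $B(z)=0$, and it equals $1-(1-m)/(1-A(z)/z)$, which is nonincreasing. So we may fix $z\in[1,H]$. Write $A=A(z)$, $B=B(z)$ and $D=z-A$. Let $r=h^{-1}(z)$, and define $K\ge0$ by $z(1+Ke^{K+1})=H$.

We first bound $Q(m)$ from below. With $x=1/r$, the equation $h(r)=z$ reads $(z-1)e^{-x}=z(1-x)$. Use $v\ge1$ on $(0,me^{-x})$ and $v(s)\ge z-A/s$ on $(me^{-x},m)$. This gives
\begin{equation}\label{eq:sellers}
Q(m)\ge me^{-x}+zm(1-e^{-x})-Ax=(zm-A)/r .
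\end{equation}

We next bound $\mu$ from above. Since $A\le\int(z-v)_+$, we have $\int\min\{v,z\}\le D$. Also, $A$ is at most $z$ times the mass of users with $v\le z$, so the mass with $v>z$ is at most $\sigma=D/z$. For $u\in(0,\sigma)$, we have $v(1-u)-z\le\min\{H-z,B/u\}$. Splitting the integral at $u=\sigma e^{-K-1}$ gives
\[
\int(v-z)_+\le(H-z)\sigma e^{-K-1}+(K+1)B=KD+(K+1)B .
\]
Hence $\mu\le(1+K)(D+B)$. Together with~\eqref{eq:sellers}, this bounds the expression in~\eqref{eq:price} by $(1+K)r$.

It remains to show that $(1+K)r\le\rho_H$. For every $r'\ge1$,
\[
\frac{r'h'(r')}{h(r')}=\Big(\int_0^1we^{-(1-w)/r'}dw\Big)^{-1}\le\Big(\int_0^1we^{-(1-w)}dw\Big)^{-1}=e .
\]
Moreover, $(1+K)^e\le1+Ke^{K+1}$, because the two sides agree at $K=0$ and their derivatives satisfy $e(1+K)^{e-1}\le e(1+K)e^K$. Thus $h((1+K)r)\le(1+K)^ez\le H$, as required.

\emph{Lower bound.} Let $x=1/\rho_H$, $A_0=(H-1)me^{-x}$ and $v(s)=\max\{1,H-A_0/s\}$. At $z=H$, we have $A=A_0$ and $B=0$, and~\eqref{eq:sellers} holds with equality. The expression in~\eqref{eq:price} then equals $\rho_H\,\mu/(H-A_0)$, which tends to $\rho_H$ as $m\to0$. That expression is continuous under uniform perturbations of $v$, so $v$ can be made strictly increasing within $[1,H]$ at arbitrarily small loss.
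\end{proof}

\subsection{Multiple O-D Pairs}\label{sec:multi}

Now let each O-D pair $w$ have a demand $d_w$, a distribution $v_w$ with values in $[1,H]$, and an untolled travel time $L_w$. The planner observes O-D pairs. An anonymous scheme has one rule for each pair, with revenue $R_w$ per user, and only the overall budget must balance: $\sum_wd_wR_w=0$. It is user-favorable if $c_w\le L_wv_w$ for every $w$. The costs $C$ and $C^*$ are summed over all pairs.

\begin{theorem}[Multiple O-D Pairs]\label{thm:multi}
Every such instance has a user-favorable anonymous scheme, possibly with imposed waiting, of cost at most $H(1+\ln H)\,C^*$. No smaller factor is possible, even with three O-D pairs.
\end{theorem}

For the proof, see Appendix~\ref{app:multi}. The loss is larger than for one pair because users who are slowed down may have no faster alternative. They must then all be compensated at the highest value-of-time.

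\section{Discussion}\label{sec:discussion}

Our results separate two roles that individual information plays in~\cite{jalota}. To reduce the Gini coefficient on a single O-D pair, it is often unnecessary. For instance, Singh--Maddala fits to U.S.\ family incomes have had $\kappa>1$~\cite{mcdonald}. If the users of a corridor follow such a distribution, any tolls with equal refunds are equitable. To reach the optimum while protecting every user, individual information is essential in the worst case, and Theorem~\ref{thm:price} gives its exact value.

The guarantees come with limitations. Users must be bound to the route that their lottery selects, for example by a rota over many days as in~\cite{daganzo}. The planner must know the distribution of values-of-time. Our guarantees bound total cost and are met by the status quo when it is already close to optimal, so they do not promise a fixed share of the possible savings. Finally, the statements about inequality use the proportionality of values-of-time to income, although those about cost alone do not.

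\section{Conclusion}\label{sec:conclusion}

We characterized the effect of anonymous CPRR schemes on the Gini coefficient for a single O-D pair, and identified the log-logistic distributions as the only ones under which this measure never conflicts with efficiency. We also determined the exact worst-case cost of user-favorability, with and without an equity requirement for one O-D pair, and without it for several.

Several questions remain. Our lower bounds use steep travel-time functions, so the price of anonymity may be smaller for polynomials of bounded degree. It would also be valuable to find the price of equity across O-D pairs with different income distributions, and to treat values-of-time that are only correlated with an observable income.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:layers}}\label{app:layers}

Adding the defining inequalities for $(s,s')$ and $(s',s)$ shows that $y$ is nonincreasing. The concave function $w\mapsto\inf_{s'}(wy(s')+p(s'))$ has value $c(s)$ and supergradient $y(s)$ at $w=v(s)$. Hence $c(s')-c(s)=\int_s^{s'}y\,dv$. In particular, $c$ and $p$ are integrable.

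Outside a countable set, which has $dv$-measure zero, $y(s)=\int_0^\infty\one[s<a_\ell]\,d\ell$. Also $k_a(s')-k_a(s)=\int_s^{s'}\one[u<a]\,dv(u)$. So the two sides of the claimed identity differ by a constant. Both have mean $R+\int_0^\infty Q(a_\ell)\,d\ell=R+\int vy$, so the constant is zero. The exchanges of integrals are justified because $|k_a|\le v+\mu$ and only a bounded range of levels contributes. \qed

\subsection{Proof of Corollary~\ref{cor:cost}}\label{app:cost}

If $\Phi\ge0$, every balanced rule is equitable. If $\Phi<0$ on $(0,1)$, then~\eqref{eq:gini} forces every equitable $m$-rule to have constant $y\ge m$. So $\lameq(m)=m$, and Lemma~\ref{lem:reduction} gives $\req(v)=\mu/v(0)$.

For the remaining claims, we bound the fraction in Lemma~\ref{lem:chore}. Its numerator is at most $mv(m)$. To bound its denominator, fix $b\in(0,1)$ and let $z'=\min\{z,v(b)\}$. The function $z-A(z)$ is nondecreasing and $A(z')\le bz'$, so $z-A(z)\ge(1-b)z'$. Also $B(z)\ge(1-b)(v(b)-z')$. Adding these and optimizing over $b$ shows that the denominator is at least $B(0)$. With~\eqref{eq:lambdas}, this gives
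\[
\frac{\mu\lambda(m)}{Q(m)}\le\min\Big\{\frac{\mu m}{Q(m)},\ \frac{\mu}{B(0)}\cdot\frac{mv(m)}{Q(m)}\Big\}.
\]
The first term is bounded away from $m=0$. In each of the stated families, $v(s)$ is asymptotic to a multiple of a positive power of $s$ as $s\to0$, so the second term is bounded near $m=0$. Thus $\rho(v)<\infty$, whereas $v(0)=0$ gives $\rflat(v)=\infty$.

For $v(s)=s$, the second term equals $4$. For $z\le1$, we have $A(z)=z^2/4$ and $B(z)=(1-z)^2/4$. Taking $z=2m$ and $m\to0$ in~\eqref{eq:price} then gives $\rho(v)\ge4$. \qed

\subsection{Remainder of the Proof of Theorem~\ref{thm:range}}\label{app:equity}

By~\eqref{eq:chain}, we have $\req(v)\le H$ and $\rflat(v)\ge\req(v)$. It therefore suffices to make $\req(v)$ approach $H$. For $J\in(1,H)$ and $\gamma,\eta\in(0,1)$, let
\[
v(s)=1+(J-1)s^\gamma+(H-J)\frac{(s-1+\eta)_+}{\eta}.
\]
Integration by parts gives $W_0=\mu^{-1}\int s(1-s)\,dv$. The last term of $v$ thus bounds $W_0$ below by a positive number independent of $\gamma$. Take $\gamma$ small enough that $\gamma\le W_0/2$.

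On $(0,1-\eta)$ we have $s(1-s)v'\le\gamma v$, so~\eqref{eq:dphi} gives $\Phi(a)\le-W_0a/2$ for $a\le1-\eta$. For $a>1-\eta$, it gives $\Phi(a)=-\int_a^1\Phi'\le W_0H\eta$.

Consider an equitable $m$-rule, and let $\Lambda$ be the measure of the set of levels with $a_\ell>1-\eta$. Since $\int\Phi(a_\ell)\,d\ell\ge0$, the integral of $a_\ell$ over the other levels is at most $2H\eta\Lambda$. Hence
\[
m\le\int y=\int_0^\infty a_\ell\,d\ell\le(1+2H\eta)\Lambda .
\]
The burden of the rule is at least $\mu^{-1}\int c=\mu^{-1}\int Q(a_\ell)\,d\ell\ge\Lambda Q(1-\eta)/\mu$. It follows that
\[
\frac{\mu\lameq(m)}{Q(m)}\ge\frac{m}{Q(m)}\cdot\frac{Q(1-\eta)}{1+2H\eta}.
\]
As $m\to0$, the first factor tends to $1/v(0)=1$. As $\gamma\to0$, we have $Q(1-\eta)\to J(1-\eta)$. Letting $\eta\to0$ and then $J\to H$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

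For each pair $w$, let $\mu_w$ be the mean value-of-time, and let $B_w=\max_b(1-b)v_w(b)\in[1,H]$, attained at $b_w$. Since $v_w(s)\le\min\{H,B_w/(1-s)\}$, we have $\mu_w\le(1+\ln H)B_w$.

\paragraph{Upper Bound.}
Let $T_w$ be the mean travel time of pair $w$ in an optimal flow, so that $\sum_wd_wT_w\le C^*$. We may assume that the status quo has positive cost. Define
\[
\kappa=\frac{H\sum_wd_wT_w}{\sum_wd_wL_wB_w},\qquad\text{so that}\qquad\kappa\sum_wd_wL_w\mu_w\le H(1+\ln H)\,C^* .
\]
If $\kappa\ge1$, the status quo meets the bound. Otherwise, route every user of pair $w$ by the lottery proportional to the optimal flow of $w$, and pay that user $HT_w$. In addition, let the user choose between waiting for time $\kappa L_w$ and paying $\kappa L_wv_w(b_w)$. The total revenue is $\sum_wd_w(\kappa L_wB_w-HT_w)=0$. Every user has
\[
c_w(s)\le(v_w(s)-H)T_w+\kappa L_wv_w(s)\le\kappa L_wv_w(s).
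\]
So the scheme is user-favorable, and its cost is at most $\kappa\sum_wd_wL_w\mu_w$.

\paragraph{Lower Bound.}
Pairs 1 and 2 have unit demand, and their only paths are the disjoint edges $e_1$ and $e_2$, respectively. Pair 3 has demand $\varepsilon<1$. It can use $e_1$ through connecting edges of time $0$, or $e_2$ through connecting edges of total time $2$. Fix $K>B_1/v_2(1)$. Give $e_1$ and $e_2$ admissible travel-time functions that exceed $(x-1)_+/\varepsilon$ and $K(x-1)_+/\varepsilon$, respectively, by between $0$ and $\varepsilon$.

Without tolls, pair 3 uses $e_1$. So $L_1=L_3\in[1,1+\varepsilon]$ and $L_2\le\varepsilon$. Moving pair 3 to $e_2$ shows that $C^*\le K\mu_2+O(\varepsilon)$.

Consider a user-favorable scheme that sends a fraction $\theta$ of pair 3 to $e_2$. Users of pair 1 have time at least $1-\theta$, and users of pair 2 have time at least $K\theta$. Lemma~\ref{lem:favorable} gives
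\[
R_1\le(\theta+\varepsilon)B_1,\qquad R_2\le\varepsilon H-(K\theta-\varepsilon)v_2(1),
\]
and each user of pair 3 pays at most $HL_3\le2H$. Budget balance implies $\theta\,(Kv_2(1)-B_1)\le O(\varepsilon)$, and so $C\ge\mu_1(1-\theta)\ge\mu_1-O(\varepsilon)$. Letting $\varepsilon\to0$ and then $K\to B_1/v_2(1)$ gives the ratio
\[
\frac{\mu_1}{B_1}\cdot\frac{v_2(1)}{\mu_2}.
\]
Strictly increasing uniform approximations of $v_1(s)=\min\{H,1/(1-s)\}$ bring the first factor arbitrarily close to $1+\ln H$. Taking $v_2(s)=1+(H-1)s^n$ with $n\to\infty$ brings the second arbitrarily close to $H$. \qed

\end{document}
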